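# The Price of a Single Dyadic Tree: Sharp Exponents in the Plane and in the High Dimensional Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tree based regularization often fixes one recursive partition of the domain and prunes it to the required size. We study what this costs when the tree may be chosen with full knowledge of the signal. Suppose that a bounded function on the unit cube can be approximated in $L_p$, $1\le p<\infty$, at rate $n^{-\alpha}$ by piecewise constants on dyadic trees with $n$ leaves, using a new tree for each $n$. In the plane, the prunings of one tree achieve the exponent $\alpha/\varphi$, where $\varphi$ is the golden ratio, and for some functions no tree does better. In every dimension one tree achieves $\alpha/4$, and 4 is the exact limit of the worst case loss as the dimension grows. These results carry over to $n$-term Haar and morphological Haar expansions and to arbitrary axis-parallel splits. The uniform norm in the plane behaves differently. For every $2^m\times2^m$ image, an explicit max/min rule gives one tree that is optimal at all sizes, up to a factor 3 in error and an unavoidable factor of order $m$ in size. The exact loss in a fixed dimension $d\ge3$ remains open.**

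***Index Terms*—Dyadic trees, best basis, morphological wavelets, nonlinear approximation, pruning.**

## I. Introduction and Prior Work

A standard way to regularize a signal $f$ is to solve

$$\text{minimize }\ \|f-g\|^2+\lambda|P|, \tag{1}$$

where $P$ is a recursive partition with $|P|$ cells and $g$ is constant on each cell. In dimensions greater than 1, this requires choosing the coordinate to be split at each node. One can optimize these choices afresh for each $\lambda$, as in dyadic CART and optimal decision trees [3]–[5]. One can also make them once and then vary only the pruning, as in CART [2] and in thresholding with a fixed adapted wavelet basis.

Xiang and Ramadge [1] asked for a principled choice of this decomposition structure. They proposed selecting it from the image by minimizing a weighted sum of dynamic ranges. They also proposed a joint problem in which it varies with $\lambda$. This raises a basic question. Does a signal have one best structure that serves at all accuracies? If it does not, how much is lost by insisting on one?

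Let $\kappa(d,p)$ be the worst case factor by which one structure reduces the exponent of piecewise constant approximation in $L_p([0,1)^d)$. The worst case is over bounded functions, with a dyadic Hölder condition added when $p=\infty$. We prove that

$$\kappa(2,p)=\varphi=\frac{1+\sqrt5}{2}\quad(1\le p<\infty),\qquad \kappa(2,\infty)=1, \tag{2}$$

$$\lim_{d\to\infty}\kappa(d,p)=4\quad(1\le p\le\infty). \tag{3}$$

The lower bounds apply to every structure, however it is computed. The equality $\kappa(2,\infty)=1$ comes from a parameter-free splitting rule that uses only the dynamic ranges of rows and columns. It is special to the plane, since $\kappa(d,\infty)\ge\sqrt2$ for $d\ge3$.

Section II gives background, and Section III defines $\kappa(d,p)$ and connects it to wavelets and CART. Sections IV and V treat the plane, Section VI treats higher dimensions, and Section VII concludes. Longer proofs are in the appendices.

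## II. Background

### A. Dyadic Structures

A *dyadic box* is a product of half-open dyadic intervals in $[0,1)^d$. A **dyadic structure** $\mathfrak T$ is an infinite binary tree with root $[0,1)^d$, in which the children of each node are obtained by bisecting one of its sides. This is the full dyadic tree of [1] without a limit on resolution.

A **pruning** of $\mathfrak T$ is a finite subtree that contains the root and in which every node has zero or two children. Its internal nodes are its *cuts*, and its leaves form a *tree partition*. We use the same letter for a pruning and its partition. The *overlay* $P\vee Q$ is the coarsest common refinement of $P$ and $Q$.

**Lemma 1.** *(a) For a dyadic box $B$, the nonempty sets $R\cap B$, $R\in\mathfrak T$, form a dyadic structure on $B$. Each pruning of $\mathfrak T$ restricts to a pruning of this structure with no more leaves.*

*(b) For any tree partitions $P_1,P_2,\dots$, there is one structure that has every overlay $P_1\vee\dots\vee P_j$ as a pruning.*

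*Proof:* If the bisected side of $R$ lies in the corresponding side of $B$, the split bisects $R\cap B$. Otherwise $R\cap B$ lies in one child, and this happens only finitely often along a path. This proves (a). For (b), grow the restriction of $P_{j+1}$ below each leaf of the $j$th overlay. Take the union over $j$, and continue arbitrarily below any leaf that is never split. ∎

### B. Best Bases and Hierarchical Approximation

Every structure carries a Haar basis [3] and a morphological Haar transform [1], [6]. For a fixed structure, Petrushev [7] characterized $n$-term approximation by Besov-type spaces, and Binev and DeVore [8] gave near-best pruning algorithms. Minimizing the Besov-type norm over structures yields a direct estimate for the whole library [7]. A converse would require passing from one structure per $n$ to one structure for all $n$. Characterizing approximation from a library is a known difficulty, discussed in [9] and, for triangulations, in [10].

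Whether hierarchical refinement can be near-optimal is also one of the guiding questions of [11]. Positive answers are known there for triangulations, under additional conditions on the function; see also [12]. We know of no published determination of the loss for general functions on dyadic trees.

### C. The Price of a Hierarchy

Nested and unrestricted solutions have been compared in clustering [13], [14]. The doubling argument in Theorem 5 and the numerical inequality in Lemma 4 are the standard upper and lower bounds for *online bidding* [13]. Our contribution to (3) is a function on the cube that forces every tree to play the bidding game. It uses addresses that are expensive to read, a device familiar from query complexity [15].

The balanced slabs in Theorem 2 follow a standard idea of computational geometry [16]. The contrast between two and three dimensions has a precedent in binary space partitions [17].

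## III. The Price of a Single Tree

### A. Definition

All functions are bounded and measurable. Norms are taken with respect to Lebesgue measure, except that $\|\cdot\|_\infty$ is the pointwise supremum. The dynamic range of $f$ on $S$ is $\operatorname{osc}(f,S)=\sup_Sf-\inf_Sf$.

Fix $p\in[1,\infty]$. Let $e(f,P)$ be the $L_p$ distance from $f$ to the functions that are constant on the cells of $P$. Define

$$e_n(f,\mathfrak T)=\min\{e(f,P):P\text{ is a pruning of }\mathfrak T,\ |P|\le n\},\qquad e_n(f)=\min_{\mathfrak T}e_n(f,\mathfrak T).$$

The corresponding exponents are

$$r(f,\mathfrak T)=\liminf_{n\to\infty}\frac{\log(1/e_n(f,\mathfrak T))}{\log n},\qquad r(f)=\liminf_{n\to\infty}\frac{\log(1/e_n(f))}{\log n}.$$

For $p<\infty$, we call every bounded function **admissible**. For $p=\infty$, we also require constants $C,\beta>0$ such that $\operatorname{osc}(f,S)\le C2^{-\beta j}$ on all dyadic cubes $S$ of side $2^{-j}$, for all $j$.

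The **price** $\kappa(d,p)$ is the least $\kappa$ such that

$$\sup_{\mathfrak T}r(f,\mathfrak T)\ge r(f)/\kappa\quad\text{for all admissible }f.$$

There is only one structure in dimension 1, so $\kappa(1,p)=1$.

### B. Connection to Wavelets and CART

For finite $p$, the price does not depend on our use of prunings or of midpoints.

**Theorem 1.** *Let $f$ be bounded and $1\le p<\infty$. The numbers $r(f)$ and $\sup_{\mathfrak T}r(f,\mathfrak T)$ are unchanged by either of the following modifications.*

*(a) Prunings are replaced by $n$-term expansions in the node indicators, the Haar basis, or the morphological Haar transform of $\mathfrak T$.*

*(b) Nodes may be split by arbitrary axis-parallel hyperplanes.*

The proof is in Appendix A.

## IV. The Plane and the Golden Ratio

### A. Upper and Lower Bounds

**Theorem 2.** *Let $d=2$ and $1\le p<\infty$. For every bounded $f$ there is a structure $\mathfrak T$ such that*

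$$e_N(f,\mathfrak T)\le8e_{2^j}(f)+8\|f\|_\infty2^{(j-j^2)/p}\qquad\text{for all }j\ge1,\ N\ge C_0j^32^{\varphi j}, \tag{4}$$

*where $C_0$ is an absolute constant. In particular, $r(f,\mathfrak T)\ge r(f)/\varphi$.*

The proof is in Appendix B. Simply overlaying the optimal partitions would give the exponent 2 in place of $\varphi$. To do better, we first lay down a coarse grid. Inside each grid cell, we keep a split only if every more accurate partition also uses it. This costs a constant factor in error and removes most crossings between scales.

**Theorem 3.** *Let $d=2$, $1\le p<\infty$ and $\alpha>0$. There is a bounded $f$ with $r(f)\ge\alpha$ and $r(f,\mathfrak T)\le\alpha/\varphi$ for every $\mathfrak T$. Hence $\kappa(2,p)=\varphi$.*

The proof is in Appendix C. Its building block has $2^a$ vertical stripes, interrupted by $2^b$ thin bands that each hold $2^a$ horizontal stripes. A tree that isolates the bands first spends about $2^{a+b}$ leaves where $2^a$ would suffice. A tree that resolves the vertical stripes first later spends about $2^{2a+b}$ where about $2^{a+b}$ would suffice. The two losses in the exponent are equal when both are $\varphi$.

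### B. Consequence for Denoising

Let $p=2$, and suppose that $f$ is observed in white noise of level $\delta$. The least risk of projection onto a deterministic pruning of $\mathfrak T$ is the ideal risk

$$\mathcal R(f,\mathfrak T,\delta)=\min_n\{e_n(f,\mathfrak T)^2+n\delta^2\}.$$

**Corollary 1.** *Let $d=p=2$, and let $f$ be bounded with $r(f)\ge\alpha>0$. As $\delta\to0$, structures depending on $\delta$ achieve ideal risk at most $\delta^{4\alpha/(2\alpha+1)-o(1)}$. One fixed structure achieves at most $\delta^{4\alpha/(2\alpha+\varphi)-o(1)}$. For the function in Theorem 3, no fixed structure achieves a larger exponent.*

*Proof:* A nonincreasing sequence satisfies $e_n=O(n^{-\rho})$ if and only if $\min_n(e_n^2+n\delta^2)=O(\delta^{4\rho/(2\rho+1)})$. In one direction, take $n\asymp\delta^{-2/(2\rho+1)}$. In the other, the minimizer has $n=O(\delta^{-2/(2\rho+1)})$ and $e_n=O(\delta^{2\rho/(2\rho+1)})$. Now apply Theorems 2 and 3. ∎

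Thus letting the structure vary with the regularization level, as the joint formulation of [1] does, can improve the ideal risk by a power of the noise level.

## V. One Tree for All Dynamic Ranges in the Plane

For $p=\infty$, the error of a partition is half the largest dynamic range of its cells. For a rectangle $R=I\times J$, let

$$h(R)=\inf_{y\in J}\operatorname{osc}(f,I\times\{y\}),\qquad v(R)=\inf_{x\in I}\operatorname{osc}(f,\{x\}\times J).$$

Define the structure $\mathfrak T_f$ by the rule

$$\text{bisect }J\text{ if }h(R)\le v(R),\quad\text{and bisect }I\text{ otherwise.} \tag{5}$$

In words, the rule cuts parallel to the flattest row or column.

**Theorem 4.** *Let $d=2$ and let $f$ be bounded. Suppose that the square is covered by $n$ dyadic rectangles, possibly overlapping, on each of which $f$ has dynamic range at most $\varepsilon$. Then every node of $\mathfrak T_f$ with dynamic range greater than $3\varepsilon$ contains one of these rectangles. In particular, there are at most $n$ such nodes at each depth.*

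*Proof:* Let the node $R=I\times J$ contain none of the rectangles. Each rectangle that meets $R$ is then *tall* (its $y$-side strictly contains $J$) or *wide* (its $x$-side strictly contains $I$).

Either the tall rectangles cover $R$ or the wide ones do. Indeed, if the tall ones do not, some column of $R$ misses all of them. That column is covered by wide rectangles, which then cover $R$.

Suppose that the tall ones cover $R$; the other case is symmetric. Let $J'$ be the dyadic parent of $J$, and let $R'=I'\times J'$ be the ancestor of $R$ at which $J'$ was bisected. The $y$-side of every tall rectangle contains $J'$, so

$$\operatorname{osc}(f,\{x\}\times J')\le\varepsilon\quad\text{for all }x\in I.$$

By (5), $h(R')\le v(R')\le\varepsilon$. For any $\eta>0$, choose a row of $R'$ with range at most $\varepsilon+\eta$. Any two points of $R$ are joined by their two columns and this row. Hence $\operatorname{osc}(f,R)\le3\varepsilon+\eta$. The last assertion holds because nodes of equal depth are disjoint. ∎

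**Corollary 2.** *Let $d=2$ and $p=\infty$. If $f$ is constant on dyadic squares of side $2^{-m}$, then*

$$e_{2mn+1}(f,\mathfrak T_f)\le3e_n(f)\quad\text{for all }n. \tag{6}$$

*For every admissible $f$, $r(f,\mathfrak T_f)=r(f)$. Hence $\kappa(2,\infty)=1$.*

*Proof:* Let $\omega_m$ be the largest range of $f$ on a dyadic square of side $2^{-m}$. Put $\varepsilon=\max\{2e_n(f),\omega_m\}$, and split exactly the nodes whose range exceeds $3\varepsilon$.

Applied to an optimal partition, Theorem 4 shows that there are at most $n$ such nodes per depth. Applied to the squares, it shows that each strictly contains a square and so has depth less than $2m$. Thus $e_{2mn+1}(f,\mathfrak T_f)\le3\varepsilon/2$.

This gives (6) when $\omega_m=0$. For admissible $f$, take $m=\lceil\log_2n\rceil^2$. Then $\omega_m$ decays faster than any power of $n$. ∎

For an image with $N=4^m$ pixels, each depth requires one pass over the pixels. The nonconstant part of $\mathfrak T_f$ is therefore found in $O(N\log N)$ operations.

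No choice of structure removes the factor $m$ in (6).

**Proposition 1.** *Let $d=2$, $p=\infty$ and $A\ge1$, and let $m\ge4$ be a power of 2. There is a $2^m\times2^m$ image $f$ such that every $\mathfrak T$ satisfies $e_{\lfloor mn/16\rfloor}(f,\mathfrak T)>Ae_n(f)$ for some $n\ge3m$.*

The proof is in Appendix D.

## VI. Extension to Higher Dimensional Spaces

The loss is bounded independently of the dimension.

**Theorem 5.** *Let $d\ge1$ and $1\le p\le\infty$. For every bounded $f$ there is a structure $\mathfrak T$ with*

$$e_{n^4}(f,\mathfrak T)\le e_n(f)\quad\text{for all }n. \tag{7}$$

*Moreover, $\kappa(d,p)\le4-2^{2-d}$.*

*Proof:* For $i\ge0$, let $P_i$ be an optimal partition with at most $2^{2^i}$ cells. By Lemma 1, one structure has all the overlays $\Pi_j=P_0\vee\dots\vee P_j$ as prunings.

The case $n=1$ is trivial. For $n\ge2$, let $j\ge0$ be least with $n\le2^{2^j}$. Then $2^j\le2\log_2n$, so $|\Pi_j|\le2^{2^{j+1}}\le n^4$. Also $e(f,\Pi_j)\le e_n(f)$. This proves (7).

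A cell of $\Pi_j$ is an intersection of one cell from each $P_i$. It is determined by at most $d$ of these cells, namely one with the shortest side in each coordinate. Therefore

$$|\Pi_j|\le(j+1)^d\,2^{2^j(1+1/2+\dots+2^{1-d})}\le(j+1)^dn^{4-2^{2-d}},$$

which gives the bound on $\kappa(d,p)$. ∎

This construction ignores all redundancy between the partitions, although they approximate the same function. In the plane, Theorem 2 exploits that redundancy. Our last theorem shows that the worst case gain in the exponent vanishes in high dimension.

**Theorem 6.** *For every $\kappa\in(1,4)$ there is $d_0$ with the following property. For all $d\ge d_0$, $1\le p\le\infty$ and $\alpha>0$, some admissible $f$ has $r(f)\ge\alpha$ and $r(f,\mathfrak T)\le\alpha/\kappa$ for every $\mathfrak T$. Hence $\lim_{d\to\infty}\kappa(d,p)=4$.*

In particular, no smaller exponent than 4 makes (7) valid in all dimensions. The same method shows that the rate equality in Corollary 2 is confined to dimensions at most 2.

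**Proposition 2.** *For $d\ge3$, $\kappa(d,\infty)\ge\sqrt2$.*

Both results are proved in Appendix E.

## VII. Conclusion

Whether an image has one best dyadic structure depends on how error is measured. For dynamic range in the plane, rule (5) serves all tolerances of a digital image, up to a factor 3 in error and a logarithmic factor in size. For bounded functions and $1\le p<\infty$, one structure can reduce the approximation exponent by a factor $\varphi$ in the plane, and by no more. The worst case factor tends to 4 with the dimension.

We have not determined $\kappa(d,p)$ for any fixed $d\ge3$. The corresponding question for triangulations is also not addressed here.

## Appendix A: Proof of Theorem 1

(a) Let $\sigma_n(f,\mathfrak T)$ be the error of best approximation by linear combinations $g$ of $n$ node indicators. Clearly $\sigma_n\le e_n$.

Given such a $g$ and an integer $D\ge1$, split exactly the nodes of depth less than $D$ that strictly contain one of its $n$ nodes. This pruning has at most $nD+1$ leaves. The function $g$ is constant on all of them except at most $n$ leaves of depth $D$. Replacing $g$ by 0 on these gives

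$$e_{nD+1}(f,\mathfrak T)\le\sigma_n(f,\mathfrak T)+\|f\|_\infty(n2^{-D})^{1/p}. \tag{8}$$

Take $D=\lceil\log_2n\rceil^2$. Since (8) is uniform in $\mathfrak T$, the two errors have the same exponents, both for a fixed structure and after optimizing over structures.

An $n$-term Haar expansion is a combination of at most $2n$ indicators. In morphological synthesis, a coefficient $W$ leaves one child at its parent's value and shifts the other by $|W|$. So $n$ nonzero coefficients give a combination of at most $n+1$ indicators. Conversely, a function that is constant on the $n$ leaves of a pruning has at most $n-1$ nonzero detail coefficients in either transform. This proves (a).

(b) Let $\mathfrak S$ be a tree with arbitrary axis-parallel splits. Define a dyadic structure $\mathfrak T$ as follows. If a node $B$ lies in a smallest node of $\mathfrak S$, bisect $B$ in the coordinate in which that node is split. Otherwise bisect arbitrarily.

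Let $R\in\mathfrak S$, and let $B\in\mathfrak T$ meet $R$ without being contained in it. The nodes of $\mathfrak S$ that contain $B$ are proper ancestors of $R$. The smallest is split by a hyperplane that passes through the interior of $B$ and has $R$ on one side. Hence the bisected side of $B$ is not contained in the corresponding side of $R$.

Now take a point whose dyadic cube of side $2^{-D}$ lies in $R$. By the previous paragraph, its path in $\mathfrak T$ enters $R$ at a product of maximal dyadic subintervals of the sides of $R$, each of length at least $2^{-D}$. There are at most $(2D)^d$ such products. The other points of $R$ have measure at most $2d\,2^{-D}$. Applying this to the leaves of a pruning of $\mathfrak S$ gives

$$\sigma_{n(2D)^d}(f,\mathfrak T)\le e_n(f,\mathfrak S)+\|f\|_\infty(2dn2^{-D})^{1/p}.$$

Take $D$ as before and use (a). The reverse comparison holds because midpoint splits are axis-parallel. ∎

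## Appendix B: Proof of Theorem 2

We use the identities $1+1/\varphi=\varphi$ and $1-1/\varphi^2=1/\varphi$. A cut $I\times J$ is *vertical* if it bisects $I$, and *horizontal* if it bisects $J$.

**Step 1: reference trees.** Let $\eta_k$ be the least error of a pruning, of any structure, with at most $2^k$ leaves and depth at most $k^2$. Truncating an optimal tree at that depth gives

$$\eta_k\le e_{2^k}(f)+\|f\|_\infty2^{(k-k^2)/p}. \tag{9}$$

Let $P_1$ attain $\eta_1$. For $k\ge2$, put $P_k=P_{k-1}$ if $e(f,P_{k-1})\le2\eta_k$, and otherwise let $P_k$ attain $\eta_k$. Then $e(f,P_k)\le2\eta_k$, and each change at least halves the error. So the errors of the distinct trees among $P_j,P_{j+1},\dots$ sum to at most $4\eta_j$.

**Step 2: grids.** Call a dyadic interval $W$ *$j$-heavy* if, for some $k\le2j$ and one of the two axes, more than $2^{k-j/\varphi}$ cuts of $P_k$ have their side along that axis contained in $W$.

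For a given $k$, axis and length, there are at most $2^{j/\varphi}$ such intervals. At most $4j^2$ lengths occur. The parent of a $j$-heavy interval is $j$-heavy. Hence the maximal intervals that are not $j$-heavy form a partition $\mathcal W_j$ of $[0,1)$, with

$$|\mathcal W_j|\le17j^32^{j/\varphi}. \tag{10}$$

A $j$-heavy interval is also $(j+1)$-heavy. The grids $G_j=\mathcal W_j\times\mathcal W_j$ are therefore nested.

**Step 3: common splits.** For a dyadic rectangle $C=U\times V$, define

$$X(P,C)=\{I\subseteq U:\ P\text{ has a vertical cut }I\times J\text{ with }J\cap V\ne\emptyset\}.$$

This set is closed under taking dyadic ancestors within $U$. It is thus the set of bisected intervals of a dyadic partition of $U$. Define $Y(P,C)$ symmetrically. The product of these two partitions refines the restriction of $P$ to $C$.

For $C\in G_j$, put

$$X_j(C)=\bigcap_{k\ge j}X(P_k,C),\qquad Y_j(C)=\bigcap_{k\ge j}Y(P_k,C).$$

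Let $Q_j$ be the tree partition that divides each $C\in G_j$ by the product of the partitions given by $X_j(C)$ and $Y_j(C)$. We claim that

$$e(f,Q_j)\le8\eta_j. \tag{11}$$

Fix $j$. Let $E_P$ be the operator that averages, within each $C\in G_j$, over the cells of the product partition given by $X(P,C)$ and $Y(P,C)$. It is an $L_p$ contraction, and it fixes functions that are constant on the cells of $P$. Hence $\|f-E_Pf\|_p\le2e(f,P)$.

In one variable, averaging over the partition given by $X$ is the projection onto the constants and the Haar functions indexed by $X$. Composing two such projections intersects their index sets. Since the sets are finite, averaging over $Q_j$ is a product $E_1\cdots E_s$ of operators $E_P$, for finitely many distinct $P\in\{P_k:k\ge j\}$. The identity

$$f-E_1\cdots E_sf=\sum_{t=1}^sE_1\cdots E_{t-1}(f-E_tf)$$

and Step 1 give (11).

**Step 4: size of the overlay.** Let $\Pi_j=Q_1\vee\dots\vee Q_j$. For $C=U\times V\in G_j$ and $i\le j$, let $C^i=U^i\times V^i$ be the cell of $G_i$ containing $C$. Put

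$$a_i(C)=\#\{I\in X_i(C^i):I\subseteq U\},\qquad b_i(C)=\#\{J\in Y_i(C^i):J\subseteq V\}.$$

Within $C$, each $Q_i$ is a product partition. Therefore

$$|\Pi_j|\le\sum_{C\in G_j}\Big(1+\sum_{i\le j}a_i(C)\Big)\Big(1+\sum_{l\le j}b_l(C)\Big). \tag{12}$$

Each interval counted by $a_i$ is the $x$-side of a cut of $P_i$, and it is counted at most once in each row of $G_j$. So $\sum_Ca_i(C)\le2^i|\mathcal W_j|$, and likewise for $b_l$. It remains to prove

$$\sum_{C\in G_j}a_i(C)b_l(C)\le2^{\varphi\max(i,l)}. \tag{13}$$

**Step 5: crossings.** By symmetry, assume $i\le l$. The left side of (13) counts rectangles $I\times J$ that lie in a cell $C\in G_j$ and satisfy $I\in X_i(C^i)$ and $J\in Y_l(C^l)$.

For each such rectangle, $P_l$ has a horizontal cut $H=K\times J$ with $K\cap U^l\ne\emptyset$. Charge the rectangle to one such $H$. There are fewer than $2^l$ cuts, so it suffices to show that each is charged at most $2^{l/\varphi}$ times.

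Fix $H$. This fixes $J$ and $V^i$, and we must count the possible intervals $I$. Each is the $x$-side of a cut of $P_i$, so there are at most $2^i$. This suffices if $i\le l/\varphi$.

Suppose that $i>l/\varphi$, so that $l\le2i$. Since $X_i(C^i)\subseteq X(P_l,C^i)$, each $I$ is also the $x$-side of a cut $I\times J'$ of $P_l$ with $J'\cap V^i\ne\emptyset$. There are two cases, depending only on $H$.

1. *$K$ lies in a member of $\mathcal W_l$.* That member is $U^l$, and $I\subseteq U^l$. Since $U^l$ is not $l$-heavy, there are at most $2^{l-l/\varphi}\le2^{l/\varphi}$ such cuts.

2. *$K$ strictly contains every member of $\mathcal W_l$ that it meets.* Then $K\supsetneq I$. If $J'\supsetneq V^i$, then $J'\supsetneq J$, and the nodes $K\times J$ and $I\times J'$ of $P_l$ would intersect without being nested. This is impossible, so $J'\subseteq V^i$. Since $V^i$ is not $i$-heavy, there are at most $2^{l-i/\varphi}\le2^{l/\varphi}$ such cuts.

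This proves (13). From (10) and (12),

$$|\Pi_j|\le|\mathcal W_j|^2+2^{j+2}|\mathcal W_j|+j^22^{\varphi j}\le C_0j^32^{\varphi j},$$

where we used $2/\varphi<\varphi$. By Lemma 1, all the $\Pi_j$ are prunings of one structure. Since $\Pi_j$ refines $Q_j$, (9) and (11) give (4). ∎

## Appendix C: Proof of Theorem 3

We first show how to join examples at different scales into one function.

**Lemma 2.** *Fix $d$, $p$, $\alpha>0$ and $\kappa\ge1$. Suppose that there are $c>0$, an integer $C$, and functions $F_\tau$ for all large integers $\tau$, with the following properties, where the $o(\tau)$ terms are uniform in $n$ and $\mathfrak T$.*

*(i) $0\le F_\tau\le2^{-c\tau}$, and $F_\tau$ is constant on dyadic cubes of side $2^{-C\tau}$.*

*(ii) $e_n(F_\tau)\le2^{o(\tau)}n^{-\alpha}$ for all $n$.*

*(iii) For every $\mathfrak T$ there is $n\ge2^{c\tau}$ with $e_n(F_\tau,\mathfrak T)\ge2^{-o(\tau)}n^{-\alpha/\kappa}$.*

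*Then some admissible $f$ has $r(f)\ge\alpha$ and $r(f,\mathfrak T)\le\alpha/\kappa$ for all $\mathfrak T$.*

*Proof:* For all large $\nu$, place a copy of $F_{\nu^2}$ on the slab $S_\nu=[2^{-\nu},2^{1-\nu})\times[0,1)^{d-1}$ by rescaling the first coordinate. Put $f=0$ elsewhere.

A dyadic cube of side $2^{-j}$ lies either in $[0,2^{-j})\times[0,1)^{d-1}$, where $f\le2^{-cj^2}$, or in one slab $S_\nu$. In the second case $f$ is constant on the cube unless $j<C\nu^2+\nu$, and then $f\le2^{-cj/(C+1)}$ there. So $f$ is admissible.

Given $n$, separate the first $\nu_1=\lceil\sqrt{(\alpha/c)\log_2n}\,\rceil$ slabs and spend $n$ leaves on each. Elsewhere $f\le n^{-\alpha}$. By (ii), $\nu_1n+1$ leaves give error at most $n^{-\alpha+o(1)}$. Hence $r(f)\ge\alpha$.

Given $\mathfrak T$, restrict it to $S_\nu$ by Lemma 1 and apply (iii). For some $n\ge2^{c\nu^2}$,

$$e_n(f,\mathfrak T)\ge2^{-\nu-o(\nu^2)}n^{-\alpha/\kappa}=n^{-\alpha/\kappa-o(1)}.$$

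Let $\nu\to\infty$. ∎

From now on, $x_t$ and $y_t$ denote the $t$th binary digits of the coordinates $x$ and $y$. A split *reads* the next digit of one coordinate, and the depth of a node is the number of digits read.

**The example.** Put $a=\tau$, $b=\lceil\tau/\varphi\rceil$ and $w=\lceil\alpha pb\rceil$. Let $B=\{y_{b+1}=\dots=y_{b+w}=0\}$, a union of horizontal bands with total area $2^{-w}$. Define

$$G=\begin{cases}x_a&\text{off }B,\\ y_{b+w+a}&\text{on }B,\end{cases}\qquad F_\tau=2^{-\alpha a}G.$$

Property (i) is clear.

**Property (ii).** One leaf gives error at most $2^{-\alpha a}$. The $2^a$ vertical stripes give error at most $2^{-\alpha a-w/p}\le2^{-\alpha(a+b)}$.

To represent $F_\tau$ exactly, read $b$ digits of $y$ and continue until a 1 or $w$ zeros have appeared. Then read $a$ digits of $x$ or $a$ more digits of $y$, respectively. This takes $(w+1)2^{a+b}$ leaves. Hence $e_n(F_\tau)\le(w+1)^\alpha n^{-\alpha}$ for all $n$.

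**Property (iii).** Divide the square into $2^{a+b-1}$ dyadic cells $C=I\times J$ with $|I|=2^{1-a}$ and $|J|=2^{-b}$. Let $R_C$ be the smallest node of $\mathfrak T$ containing $C$. The side bisected at $R_C$ is either $I$ or $J$. Any leaf that meets $C$ either contains $R_C$ or lies inside it.

*Case 1: the bisected side is $J$ for at least half of the cells.* Take a pruning with at most $2^{a+b-3}$ leaves. At least a quarter of all cells are of this type and contain no leaf.

Let $C$ be such a cell. A leaf inside $R_C$ has its $y$-side in $J$, so every leaf meeting $C$ has an $x$-side containing $I$. The approximant is therefore independent of $x$ on $C$. On every row of $C\setminus B$, the function $G$ takes the values 0 and 1 equally often. These sets have total area at least $1/8$. Thus

$$e_n(F_\tau,\mathfrak T)\ge2^{-\alpha a}/16\quad\text{for }n=2^{a+b-3}.$$

*Case 2: the bisected side is $I$ for at least half of the cells.* Divide $B$ into $2^{2a+b-2}$ dyadic subcells $I\times J'$ with $|J'|=2^{1-b-w-a}$. Take a pruning with at most $2^{2a+b-4}$ leaves. At least a quarter of the subcells lie in cells of this type and contain no leaf.

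A leaf inside $R_C$ now has its $x$-side in $I$. So every leaf meeting such a subcell has a $y$-side containing $J'$, and the approximant is independent of $y$ there. On each column of the subcell, $G$ takes the values 0 and 1 equally often. Thus

$$e_n(F_\tau,\mathfrak T)\ge2^{-\alpha a-w/p}/8\ge2^{-\alpha(a+b)}/16\quad\text{for }n=2^{2a+b-4}.$$

Since $a+b=\varphi a+O(1)$ and $2a+b=\varphi(a+b)+O(1)$, both cases give (iii) with $\kappa=\varphi$. Lemma 2 completes the proof. ∎

## Appendix D: Proof of Proposition 1

Write $m=2^b$, put $\delta=1/(2A)$, and let

$$f(x,y)=y_{b+1}\mathbf 1\{x<2^{-m}\}+\delta(1-y_{b+1})y_m.$$

Isolating the first pixel column and dividing it into $2m$ pieces gives $e_{3m}(f)\le\delta/2$. Reading $b+1$ digits of $y$ first gives an exact partition with $m(m+1)+2^{m-1}$ cells. Hence $e_{2^{m+1}}(f)=0$.

For each of the $m$ dyadic intervals $J$ of length $1/m$, let $R_J$ be the smallest node of $\mathfrak T$ containing $[0,2^{-m/2})\times J$. Its bisected side is either $J$ or $[0,2^{-m/2})$.

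Suppose that it is $J$ for at least half of the intervals. For each of these, follow the path from $R_J$ toward a point $(0,y)$ with $y\in J$ and $y_{b+1}=1$. Its first $m/2$ nodes have range 1. This gives $m^2/4$ distinct nodes of range 1, so $e_{m^2/4}(f,\mathfrak T)\ge1/2$. The claim follows with $n=3m$.

Otherwise, for at least half of the intervals, $R_J$ has $m/2$ ancestors that are vertical cuts spanning $J$. An exact pruning must contain all these cuts, so each row in $J$ meets more than $m/2$ leaves. There are $2^{m-1}/m$ pixel rows in $J$ with $y_{b+1}=0$, and a leaf meeting one of them must lie inside it. An exact pruning therefore has more than $m2^{m-3}$ leaves. The claim follows with $n=2^{m+1}$. ∎

## Appendix E: Proofs of Theorem 6 and Proposition 2

### A. Two Lemmas

Suppose that $F$ depends on only $q$ binary digits of its coordinates, called *marked*. An *answering rule* prescribes the value of a marked digit at the moment it is read, as a function of the digits read so far. A path in $\mathfrak T$ *obeys* the rule if all marked digits read along it have the prescribed values.

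**Lemma 3.** *Fix $\mathfrak T$, an answering rule, depths $D_1,\dots,D_M$ and positive numbers $\varepsilon_1,\dots,\varepsilon_M$. Suppose that every obeying infinite path has, for some $L$, a node of depth $D_L$ on which $F$ has range at least $\varepsilon_L$. Put $\gamma=2^{-2q-2}/M$. Then for some $L$,*

$$e_n(F,\mathfrak T)\ge\gamma\varepsilon_L\quad\text{for all }n\le\gamma2^{D_L}\text{ and all }1\le p\le\infty.$$

*Proof:* Along the path of a uniform random point, each new digit is a fair coin. At most $q$ marked digits are read, so the path obeys the rule with probability at least $2^{-q}$. Hence, for some $L$, the nodes of depth $D_L$ with range at least $\varepsilon_L$ have total volume at least $2^{-q}/M$.

A pruning with $n\le\gamma2^{D_L}$ leaves splits fewer than $n$ of these nodes. Those that lie inside leaves therefore have total volume at least $2^{-q-1}/M$.

Every value that $F$ takes on a dyadic box occupies at least a fraction $2^{-q}$ of the box. So the approximant differs from $F$ by at least $\varepsilon_L/2$ on a set of volume at least $2^{-2q-1}/M$. ∎

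The next lemma is the online bidding lower bound [13], with an additive constant.

**Lemma 4.** *For each $\kappa\in(1,4)$ there is an integer $M$ such that no integer sequence $0=l_0<l_1<\dots<l_m=M$ satisfies*

$$l_1+\dots+l_i\le\kappa(l_{i-1}+3)\quad\text{for all }1\le i\le m. \tag{14}$$

*Proof:* Consider any increasing integer sequence that starts at 0 and satisfies (14). Fix $\kappa'\in(\kappa,4)$. Put $S_i=l_1+\dots+l_i$ and $\rho_i=S_i/S_{i-1}>1$ for $i\ge2$.

Since $l_{i-1}\ge i-1$, there is $i_0\ge3$, depending only on $\kappa$ and $\kappa'$, such that $S_i\le\kappa'(S_{i-1}-S_{i-2})$ for $i\ge i_0$. Using $1-1/\rho\le\rho/4$, we obtain

$$\rho_i\le\kappa'(1-1/\rho_{i-1})\le\min\{4,\ (\kappa'/4)\rho_{i-1}\}.$$

As $\rho_i>1$, this bounds $m$. The inequality $l_i\le\kappa(l_{i-1}+3)$ then bounds $l_m$. Take $M$ larger than this bound. ∎

### B. Proof of Theorem 6

**The example.** Take $M$ from Lemma 4, let $K\ge M$ be a power of 2, and put $d_0=M(K+1)$. Arrange $d_0$ of the coordinates in $M$ blocks, each with $K$ *flag coordinates* and one *key coordinate*. Any other coordinates are unused.

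Given $\tau$, put $u=K\tau$. Block $l$ has the following marked digits.

- The *flag* $z_{l,k}$, for $1\le k\le K$, is digit $\tau$ of its $k$th flag coordinate.
- The *key* begins at digit $lu+1$ of its key coordinate. It consists of a bit $s_l$, followed by the binary codes of addresses $a_{l,j}\in\{1,\dots,K\}$ for $l<j\le M$.

The total number $q$ of marked digits does not depend on $\tau$. Reading all flags of a block takes $u$ splits, and reading $s_l$ takes more than $lu$.

Call a block *clear* if all its flags are 0. Define

$$g_l=\mathbf 1\{\text{block }l\text{ is clear}\}\;s_l\prod_{j>l}z_{j,a_{l,j}}. \tag{15}$$

If block $j$ is clear, then $g_l=0$ for every $l<j$. In particular, at most one $g_l$ is nonzero at any point. Put

$$t_l=(l+2)u,\qquad\varepsilon_l=2^{-\alpha t_l},\qquad F_\tau=\sum_{l=1}^M\varepsilon_lg_l.$$

Property (i) of Lemma 2 is immediate.

**Property (ii).** To determine $g_1,\dots,g_L$, read the flags of blocks $L,L-1,\dots$ until a clear block $l$ is found. If there is none, all these functions vanish. Otherwise only $g_l$ can be nonzero among them, and we read its key and the flags that the key addresses. The total depth is at most

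$$(L-l+1)u+(lu+q)+M\tau\le t_L+q.$$

Thus $2^{t_L+q}$ leaves give uniform error at most $\varepsilon_{L+1}$, where $\varepsilon_{M+1}=0$. One leaf gives error at most $\varepsilon_1$. Hence $e_n(F_\tau)\le2^{\alpha q}n^{-\alpha}$ for all $n$.

**The answering rule.** At a given node, call block $l$ *settled* if $s_l$ has been read or one of its flags has been read as 1. A settled block remains settled. The *front* is the first unsettled block, or $M+1$ if there is none.

When the last unread flag of block $j$ is read, answer 1 if some block $i<j$ is unsettled. In every other case, answer 0 to a marked digit.

**Range at the front.** Suppose that a node on an obeying path has front $l\le M$. No flag of block $l$ has been read as 1, and its whole key is unread. By the rule, every block $j>l$ has a flag that is unread or equal to 1.

We can therefore complete the unread digits so that block $l$ is clear and each address $a_{l,j}$ points to a flag equal to 1. Then $F_\tau=\varepsilon_ls_l$, and $s_l$ is still free. So $F_\tau$ has range at least $\varepsilon_l$ on this node.

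**Cost of moving the front.** Along an obeying path, write the successive values of the front as $l_0+1<l_1+1<\cdots$, with $l_0=0$. Consider the move from $l_{i-1}+1$ to $l_i+1$.

The rule never answers 1 in the front block, so block $l_{i-1}+1$ was settled through its key. This required at least $(l_{i-1}+1)u$ splits in its coordinates. Each of the blocks $l_{i-1}+2,\dots,l_i$ is also settled. Each required at least $u$ splits, because either all its flags or its key bit were read.

These blocks together account for at least $l_iu$ splits. Different moves involve disjoint blocks. Hence the $i$th move occurs at depth at least

$$u(l_1+\dots+l_i). \tag{16}$$

**Property (iii).** Put $D_L=\lfloor\kappa t_L\rfloor$. Suppose that, on some obeying path, the front at depth $D_L$ exceeds $L$ for every $L\le M$. Then the front reaches $M+1$. Taking $L=l_{i-1}+1$ and using (16) gives (14) for every $i$. This contradicts Lemma 4.

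So every obeying path has, for some $L$, front at most $L$ at depth $D_L$. The range at that node is at least $\varepsilon_L$. By Lemma 3, there is $L$ such that

$$e_n(F_\tau,\mathfrak T)\ge\gamma2^{-\alpha t_L}\quad\text{for }n=\lfloor\gamma2^{D_L}\rfloor.$$

Since $\gamma$ does not depend on $\tau$, this gives (iii). Lemma 2 supplies $f$, and Theorem 5 gives the limit 4. ∎

### C. Proof of Proposition 2

Use three coordinates $x,y,z$, and fix $\alpha>0$. Put $a=\tau$, $b=\lceil\tau/\sqrt2\rceil$, $t_1=a+b$, $t_2=a+2b$ and $\varepsilon_l=2^{-\alpha t_l}$. Take $\tau$ large enough that $\varepsilon_1\ge2\varepsilon_2$. Define

$$g_1=(1-x_a)y_b+x_az_b,\qquad g_2=(1-y_b)(1-z_b)z_{a+b},\qquad F_\tau=\varepsilon_1g_1+\varepsilon_2g_2.$$

Then $g_1g_2=0$, and (i) of Lemma 2 holds.

Reading $x_a$ first determines $g_1$ in depth $t_1$. Reading $y_b$ and $z_b$ first determines both functions in depth $t_2$. This gives (ii).

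Use the following rule. Answer 1 to $z_{a+b}$. Answer 1 to whichever of $y_b,z_b$ is read second, provided that $x_a$ is still unread. Answer 0 in all other cases.

Consider an obeying path at depth $D_1=t_2-1$. If $x_a$ is unread, then $y_b$ and $z_b$ differ or one of them is unread. So $g_1$ is nonconstant, and the range is at least $\varepsilon_1/2$.

If $x_a$ has been read, then one of $y_b,z_b$ is still unread at depth $D_1$. Both are therefore answered 0 whenever they are read. At depth $D_2=2t_1-1$, one of $y_b,z_{a+b}$ is unread. So $g_2$ is nonconstant there, and the range is at least $\varepsilon_2$.

Since $D_l=\sqrt2\,t_l+O(1)$ for $l=1,2$, Lemma 3 gives (iii) with $\kappa=\sqrt2$. Apply Lemma 2. ∎

## References

[1] Z. J. Xiang and P. J. Ramadge, "Edge preserving image regularization based on morphological wavelets and dyadic trees," *IEEE Transactions on Image Processing*, 2012.

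[2] L. Breiman, J. Friedman, R. Olshen, and C. Stone, *Classification and Regression Trees*. Wadsworth, 1984.

[3] D. L. Donoho, "CART and best-ortho-basis: A connection," *Annals of Statistics*, vol. 25, no. 5, pp. 1870–1911, 1997.

[4] C. Scott and R. Nowak, "Minimax-optimal classification with dyadic decision trees," *IEEE Transactions on Information Theory*, vol. 52, no. 4, pp. 1335–1353, 2006.

[5] Z. Xu, S. Ghosh, and Y. S. Tan, "On the statistical optimality of optimal decision trees," arXiv:2603.05340, 2026.

[6] H. Heijmans and J. Goutsias, "Nonlinear multiresolution signal decomposition schemes, Part II: Morphological wavelets," *IEEE Transactions on Image Processing*, vol. 9, no. 11, pp. 1897–1913, 2000.

[7] P. Petrushev, "Multivariate n-term rational and piecewise polynomial approximation," *Journal of Approximation Theory*, vol. 121, 2003.

[8] P. Binev and R. DeVore, "Fast computation in adaptive tree approximation," *Numerische Mathematik*, vol. 97, 2004.

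[9] R. DeVore, "Nonlinear approximation," *Acta Numerica*, vol. 7, pp. 51–150, 1998.

[10] B. Karaivanov and P. Petrushev, "Nonlinear piecewise polynomial approximation beyond Besov spaces," *Applied and Computational Harmonic Analysis*, vol. 15, 2003.

[11] J.-M. Mirebeau, "Approximation adaptative et anisotrope par éléments finis: Théorie et algorithmes," Ph.D. dissertation, Université Pierre et Marie Curie, 2010, arXiv:1101.1555.

[12] A. Cohen and J.-M. Mirebeau, "Adaptive and anisotropic piecewise polynomial approximation," arXiv:1101.1587.

[13] M. Chrobak, C. Kenyon, J. Noga, and N. Young, "Incremental medians via online bidding," *Algorithmica*, vol. 50, 2008.

[14] A. Arutyunova and H. Röglin, "The price of hierarchical clustering," in *European Symposium on Algorithms*, 2022.

[15] S. Aaronson, S. Ben-David, and R. Kothari, "Separations in query complexity using cheat sheets," in *ACM Symposium on Theory of Computing*, 2016.

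[16] M. Overmars and C.-K. Yap, "New upper bounds in Klee's measure problem," *SIAM Journal on Computing*, vol. 20, 1991.

[17] M. Paterson and F. Yao, "Optimal binary space partitions for orthogonal objects," *Journal of Algorithms*, vol. 13, 1992.
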